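# The Minimax Constant of High-Confidence Regret in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes is of order $\sqrt{H^3SAK}$. This paper determines the leading constant for guarantees that must hold with probability $1-\delta$. Suppose the total reward of an episode lies in $[0,1]$, and let $D$ be the number of state–action pairs minus the number of states. We prove that the smallest achievable regret guarantee lies between
$$\sqrt{DK/2}\,\big(\sqrt{\ln(1/\delta)}-3\big)\quad\text{and}\quad\sqrt{DK/2}\,\big(\sqrt{\ln(1/\delta)}+3\big)$$
once $K$ exceeds a polynomial in the size of the problem and $\ln(1/\delta)$. The two bounds agree to first order as $\delta\to0$, uniformly in the number of states, the number of actions and the horizon. With rewards in $[0,1]$ at every step, the answer for large problems is $(1+o(1))\sqrt{H^3S(A-1)K\ln(1/\delta)/6}$. The same constants govern the error of a recommended mixture of policies. The upper bound rests on a variance inequality showing that, to leading order, no transition structure is harder to explore than a deterministic tree with coin flips at its leaves.

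## 1 Introduction

Finite episodic Markov decision processes (MDPs) are the reference model for exploration in reinforcement learning. A learner runs $K$ episodes in an unknown MDP and is charged for the value it loses relative to an optimal policy. A long line of work has established that the worst-case loss scales as $\sqrt{H^3SAK}$ when transitions may differ from step to step (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024; Zamir et al., 2026).

Most upper bounds in this literature hold with probability $1-\delta$ and carry numerical factors that the lower bounds do not match. Such factors affect the cost of learning directly, since a factor $c$ in regret is a factor $c^2$ in the number of episodes needed for a given accuracy. Leading constants are known for some simpler problems, including prediction with expert advice (Cesa-Bianchi et al., 1997), and they have been studied for selecting a near-best arm (Hassidim et al., 2020). To our knowledge, the question has remained open for MDPs: how much regret must a learner accept in order to be safe with probability $1-\delta$?

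### 1.1 A reference point: bandits embedded in trees

Consider an MDP with $n$ states whose transitions form a deterministic tree. Of its $nA$ state–action pairs, $n-1$ are needed to connect the states. Let each remaining pair flip a coin, pay the outcome and end the episode. This MDP is a bandit with $D+1$ arms, where $D=n(A-1)$.

A general MDP could plausibly be harder. All $nA$ pairs may be noisy, and a policy's value may depend on many of them at once. There are exponentially many policies, and the learner does not know how to reach the pairs it wants to test. Standard analyses pay for these features through union bounds and sums of confidence widths. We show that none of them affects the leading term.

### 1.2 Main results and contributions

Write $L=\ln(1/\delta)$.

1. *Sharp constant.* For total rewards in $[0,1]$, the minimax regret at confidence $1-\delta$ is $\sqrt{DK/2}\,(\sqrt L\pm3)$ for all sufficiently large $K$ (Theorem 5.2). The uncertainty $\pm3$ does not grow with the MDP, so $\delta$ need not be small relative to the problem size.

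2. *Per-step rewards.* In the usual model with rewards in $[0,1]$ at each step, the leading term is $\sqrt{H^3S(A-1)KL/6}$ (Theorem 5.3).

3. *Mechanism.* The cost of protecting every policy against underestimation is a sum of one-step variances weighted by reachability. This sum telescopes, leaving at most $A-1$ terms per state for arbitrary stochastic transitions (Lemma A.1).

4. *Policy recommendation.* The lower bounds also hold when exploration is free and only a final mixture of policies is evaluated. Regret minimization and pure exploration therefore have the same worst-case leading constant.

### 1.3 Paper organization

Earlier work is discussed in Section 2, and the model is defined in Section 3. The algorithm and its guarantees follow in Sections 4 and 5. Section 6 covers limitations. All proofs are in Appendix A.

## 2 Related Work

The paper draws on minimax theory for tabular MDPs, on sharp constants in pure exploration, and on importance-weighted online learning.

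**Minimax regret in tabular MDPs.** Azar et al. (2017) combined Bernstein bonuses with the law of total variance to obtain the optimal rate up to logarithms. Zhang et al. (2024) obtained it for every $K$, and Lee and Oh (2025) attained it with a bonus inversely proportional to the visit count. Zamir et al. (2026) close the remaining logarithmic gap. These results concern the order of the regret. Ours identifies the leading constant, but needs a much larger $K$. Our hard instances adapt the tree constructions of Domingues et al. (2021) so that every pair not needed for routing is a candidate for the optimum.

**Sharp constants in pure exploration.** For a bandit with many arms, Hassidim et al. (2020) find an $\varepsilon$-optimal arm with about $A\ln(1/\delta)/(2\varepsilon^2)$ samples. They prove a matching lower bound for elimination algorithms. Other work fixes the instance and lets $\delta\to0$ (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). That limit does not give worst-case bounds, because the hardest instance changes with $K$ and $\delta$.

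**Importance weighting and occupancy measures.** Several ingredients of our algorithm are known.

- Online optimization over occupancy measures is due to Zimin and Neu (2013).
- The square-root regularizer goes back to Audibert and Bubeck (2009). Zimmert and Lattimore (2019) obtain the leading term $\sqrt{2AK}$ with it in bandits. Jin, Huang and Luo (2021) use it in MDPs and analyze it by shifting losses with a value function.
- Offsetting the variance of an importance-weighted estimate by a bonus is the idea of Exp3.P (Auer et al., 2002), extended to linear problems by Abernethy and Rakhlin (2009).
- Weighting Bellman residuals by estimated occupancies, so that two estimation errors multiply, is the doubly robust principle (Kallus and Uehara, 2020).
- Our warm start combines reward-free exploration (Jin et al., 2020) with action elimination, as Wagenmaker et al. (2022) do.

We add the variance inequality, a bonus whose cost matches it without a constant-factor loss, and a lower bound with a dimension-free additive error.

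## 3 Problem Setup

This section defines the MDP classes, the two performance criteria and the notation used in the proofs.

### 3.1 Layered episodic MDPs

States are arranged in layers $1,\dots,H$ of sizes $S_1=1,S_2,\dots,S_H$. Episodes start at the state $s_1$ of the first layer. Each state has $A\ge2$ actions. A pair $x=(s,a)$ generates a reward $r\ge0$ and a next state $s'$ from an unknown joint law. The state $s'$ either belongs to the next layer or is the terminal symbol $\bot$, which always follows layer $H$. All functions of the state are zero at $\bot$.

We assume that the total reward collected from any state of layer $h$ is almost surely at most $R_h$, under every policy. The bounds are known and satisfy $R_h\le R_1=1$. Put
$$M=A\sum_hS_h,\qquad D=(A-1)\sum_hS_h,\qquad \Gamma=\frac{A-1}{4}\sum_hS_hR_h^2 .$$

A policy is a randomized Markov policy. Its occupancy $q^\pi(x)$ is the probability that it visits $x$. We write $\bar r(x)$ and $P_x$ for the mean reward and the next-state law, and $V^\pi,V^*,Q^*$ for the usual value functions. The gap and the one-step variance of $x=(s,a)$ are
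$$\Delta(x)=V^*(s)-Q^*(x),\qquad \sigma^2(x)=\operatorname{Var}\big(r+V^*(s')\mid x\big).$$

### 3.2 High-confidence regret and recommendation error

A learner that plays $\pi_1,\dots,\pi_K$ has regret
$$\mathrm{Reg}_K=\sum_{k=1}^K\big(V^*(s_1)-V^{\pi_k}(s_1)\big).$$
For a class of MDPs and $\delta\in(0,1/2]$, define
$$\mathcal R(K,\delta)=\inf\{t:\text{ some learner has }\mathbb P(\mathrm{Reg}_K>t)\le\delta\text{ on every MDP in the class}\}.$$
The learner may depend on $K$ and $\delta$.

Alternatively, the learner may recommend a mixture of policies after $K$ episodes. Its error is $V^*(s_1)$ minus the value of that mixture. Define $\mathcal E(K,\delta)$ as above, with this error in place of the regret. Recommending the uniform mixture of $\pi_1,\dots,\pi_K$ shows that
$$K\,\mathcal E(K,\delta)\le\mathcal R(K,\delta).\tag{1}$$

### 3.3 Retained actions and reachability

Our algorithm keeps a nonempty set $\mathcal A(s)$ of actions at each state. A pair or policy is *retained* if it uses only these actions. Let $p(s)$ be the largest probability with which a retained policy reaches $s$. For a retained pair $x=(s,a)$, put $p(x)=p(s)$. Then $q^\pi(x)\le p(x)$ for every retained policy $\pi$.

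**Asymptotic notation.** Let $L=\ln(1/\delta)$, $\iota=\ln(MK/\delta)$ and $\zeta=K^{-1/14}$. We write $O^\star(f)$ for a quantity bounded in absolute value by $C(M\iota)^Cf$, where $C$ is universal. Note that $K^{-1/2}=\zeta^7$ and $K^{3/7}=\zeta^{-6}$.

## 4 Algorithms

The learner runs a warm start, whose regret is of lower order, and then a main phase that determines the constant.

### 4.1 Warm start by action elimination

The warm start calls a subroutine $\mathrm{Cover}(n)$, which visits each retained pair $x$ roughly $np(x)$ times or more (Lemma A.2).

Let $N(x)$ be the number of visits to $x$ so far. Hats denote averages under the empirical law of $(r,s')$ at $x$. If $N(x)=0$, we take this law to be the point mass at $(0,\bot)$. Put
$$e(x)=6M\sqrt{\iota/(N(x)\vee1)}.$$

> **Algorithm 1: Warm start**
>
> Retain all actions. For $j=1,\dots,\lceil\log_2K^{6/7}\rceil$:
>
> 1. Run $\mathrm{Cover}(2^j)$.
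> 2. By backward induction over the retained pairs, compute
> $$Q^\pm(x)=\operatorname{clip}_{[0,1]}\big(\hat r(x)+\hat P_xV^\pm\pm e(x)\big),\qquad V^\pm(s)=\max_{a\in\mathcal A(s)}Q^\pm(s,a).$$
> 3. Remove $a$ from $\mathcal A(s)$ whenever $Q^+(s,a)<V^-(s)$.
>
> Return the retained actions, the kernel $\hat P$ and the function $\hat V=V^+$. For each retained $x=(s,a)$, also return the empirical mean $\hat v(x)$ of $(r+\hat V(s')-\hat V(s))^2$.

### 4.2 Regularized leader with a reachability bonus

Let $\hat q^\pi$ and $\hat p$ denote occupancy and reachability under $\hat P$. The vectors $\hat q^\pi$ of retained policies form a polytope $\hat{\mathcal Q}$. Each $w\in\hat{\mathcal Q}$ equals $\hat q^{\pi_w}$ for the policy $\pi_w(a\mid s)\propto w(s,a)$. At states of zero mass, $\pi_w$ takes any retained action.

The main phase estimates only the pairs in
$$\mathcal X=\{x\text{ retained}:\hat p(x)\ge\zeta^4\}.$$
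For each $x\in\mathcal X$, choose a maximizer of $w(x)$ over $\hat{\mathcal Q}$, and let $w^0$ be the average of these maximizers. Define
$$\mathcal W=(1-\zeta^2)\hat{\mathcal Q}+\zeta^2w^0,\qquad c(x)=\sqrt{\hat v(x)+\zeta^2},\qquad F(w)=2\sum_{x\in\mathcal X}c(x)\sqrt{w(x)}.$$
Inner products below are taken over $\mathcal X$.

> **Algorithm 2: Main phase**
>
> For each remaining episode $k=1,\dots,K'$:
>
> 1. Choose $w_k\in\arg\max_{w\in\mathcal W}\ \eta\big\langle w,\sum_{j<k}(g_j+b_j)\big\rangle+F(w)$ and play $\pi_{w_k}$.
> 2. For each visited pair $x=(s,a)$, with outcome $(r,s')$, put $\xi_k(x)=r+\hat V(s')-\hat V(s)$. For the other pairs, put $\xi_k(x)=0$.
> 3. For $x\in\mathcal X$, set
> $$g_k(x)=\frac{\xi_k(x)}{w_k(x)},\qquad b_k(x)=\frac\lambda2\,\hat v(x)\Big(\frac{\hat p(x)}{w_k(x)}-2\Big).$$

The bonus favors noisy pairs that are visited much less often than they could be. The shift by $-2$ accounts for noise that the learner shares with the optimal policy, which cancels in the regret.

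**Concrete parameters.** We use
$$\eta=\sqrt{2/K},\qquad \lambda=\sqrt{2L/(\Gamma K)}.\tag{2}$$

## 5 Main Results

We first state the guarantee for the algorithm and then show that its leading term cannot be improved.

### 5.1 The regret bound

The bound has three terms. The first is the cost of confidence. The second is the cost of competing with all policies, and it contains no logarithm. The third covers the warm start and the use of estimated transitions.

**Theorem 5.1 (Upper bound).** *Consider any MDP of Section 3.1 and any $\delta\in(0,1/2]$. With the parameters (2), Algorithms 1 and 2 satisfy, with probability at least $1-\delta$,*
$$\mathrm{Reg}_K\le\sqrt{2\Gamma KL}+\sqrt{2MK}+O^\star(K^{3/7}).$$
*If they are run with $\lambda=0$ and $\delta=1/2$, then $\mathbb E\,\mathrm{Reg}_K\le\sqrt{2MK}+O^\star(K^{3/7})$.*

### 5.2 The leading constant is optimal

**Theorem 5.2 (Total reward in $[0,1]$).** *Fix $A\ge2$ and layer sizes with $S_{h+1}\le AS_h$. Consider all MDPs with these sizes and $R_h\equiv1$. There is a universal constant $C$ such that, for $\delta\in(0,1/2]$ and $K\ge C(M+L)^C$,*
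$$\sqrt{DK/2}\,(\sqrt L-3)\ \le\ K\,\mathcal E(K,\delta)\ \le\ \mathcal R(K,\delta)\ \le\ \sqrt{DK/2}\,(\sqrt L+3).$$

The condition on the layer sizes says that a deterministic tree can span the states. Only the lower bound uses it.

**Theorem 5.3 (Rewards in $[0,1]$ at each step).** *Consider all MDPs with a fixed initial state, $S\ge3$ states per step, $A\ge2$ actions, exactly $H$ steps, step-dependent transitions and rewards in $[0,1]$. Put $h_0=1+\lceil\log_A(S-2)\rceil$ and*
$$C_-=\frac{(S-2)(A-1)(H-h_0)^3}{6}-H^2,\qquad C_+=\frac{S(A-1)(H+1)^3}{6}.$$
*Assume $C_->0$. There is a universal constant $C$ such that, for $\delta\in(0,1/2]$ and $K\ge C(SAH+L)^C$,*
$$\sqrt{C_-K}\,(\sqrt L-3)\ \le\ K\,\mathcal E(K,\delta)\ \le\ \mathcal R(K,\delta)\ \le\ \sqrt{C_+K}\,(\sqrt L+5).$$
*In particular, for such $K$, if $S\to\infty$, $H/\ln S\to\infty$ and $\delta\to0$ at arbitrary relative rates, then*
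$$\mathcal R(K,\delta)=(1+o(1))\sqrt{\frac{H^3S(A-1)K\ln(1/\delta)}{6}}.$$

Appendix A proves all three theorems.

**Remark 5.4 (Sample complexity).** In the setting of Theorem 5.2, let $L>9$ and let $\varepsilon$ be sufficiently small. Up to rounding, the fixed budget needed to recommend an $\varepsilon$-optimal mixture with probability $1-\delta$ lies between $D(\sqrt L-3)^2/(2\varepsilon^2)$ and $D(\sqrt L+3)^2/(2\varepsilon^2)$. For one state and many actions, the leading term agrees with that of Hassidim et al. (2020).

## 6 Discussion

We have determined the leading constant of high-confidence regret in episodic MDPs with step-dependent transitions. To first order, the hardest such MDP is a deterministic tree with coin flips at its leaves.

The reason is that bounded returns limit the variance remaining after each state. A pair that spends much of this variance leaves little for the states behind it. On balance, one pair per state is used up in making other pairs reachable, which produces the factor $A-1$. Confidence is then paid for once, through a single martingale attached to one optimal policy.

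The result has two limitations. The polynomial threshold on $K$ is large, and we have not optimized it or the exponent $3/7$. Also, the additive constants in Theorems 5.2 and 5.3 leave open the exact value at a fixed moderate $\delta$, as well as the exact constant for expected regret.

A natural next case is that of transitions shared across steps. Theorem 5.1 still applies there, but it does not pool observations across layers and so is not sharp.

## Appendix A: Proofs

For the upper bound we may assume that $C(M\iota)^C\zeta\le1$ for a sufficiently large universal $C$. Otherwise $K=O^\star(1)$, and Theorem 5.1 follows from $\mathrm{Reg}_K\le K$.

### A.1 A key inequality: variance weighted by reachability

**Lemma A.1 (Variance budget).** *Fix any nonempty action sets and a retained policy with occupancy $q$. With sums over retained pairs,*
$$\sum_xq(x)\sigma^2(x)\le\frac14+\sum_xp(x)\Delta(x),\qquad \sum_x\big(p(x)-q(x)\big)\sigma^2(x)\le\Gamma+\sum_xp(x)\Delta(x).$$

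*Proof.* Define $R(s)=\max_a\operatorname{ess\,sup}(r+R(s'))$ by backward induction. This is the largest essential supremum of the return from $s$, so $R(s)\le R_h$ in layer $h$. Put
$$U(s)=V^*(s)\big(R(s)-V^*(s)\big)\in[0,R_h^2/4].$$

Fix $x=(s,a)$ and let $Z=r+V^*(s')$. Almost surely, $Z\ge V^*(s')\ge0$ and $R(s)-Z\ge R(s')-V^*(s')\ge0$. Therefore
$$P_xU\le\mathbb E\big[Z(R(s)-Z)\big]=Q^*(x)\big(R(s)-Q^*(x)\big)-\sigma^2(x).$$
The map $z\mapsto z(R(s)-z)$ is 1-Lipschitz on $[0,R(s)]$, so
$$\sigma^2(x)\le U(s)-P_xU+\Delta(x).\tag{3}$$
Telescoping along an episode gives
$$\sum_xq(x)\big(U(s)-P_xU\big)=U(s_1).\tag{4}$$
The first claim follows from (3) and (4).

For $s'\ne s_1$, let $q'$ be the occupancy of a retained policy that attains $p(s')$. Then
$$p(s')=\sum_xq'(x)P_x(s')\le\sum_xp(x)P_x(s').$$
Since $U\ge0$ and $p(s_1)=1$, it follows that
$$\sum_xp(x)\big(U(s)-P_xU\big)\le A\sum_sp(s)U(s)-\sum_{s\ne s_1}p(s)U(s)\le\Gamma+U(s_1).$$
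Subtract (4), and apply (3) with the nonnegative weights $p(x)-q(x)$. ∎

### A.2 What the warm start provides

We use one result from the reinforcement learning literature.

**Reward-free coverage (Jin et al., 2020, Theorem 3.3).** Consider an MDP with $S$ states, $A$ actions and $H$ steps, and let $\beta,\delta'\in(0,1)$. Their exploration procedure runs $O(S^2AH^4\ln^3(SAH/(\beta\delta'))/\beta)$ episodes for each state and step. It produces a mixture $\mu$ of policies. With probability at least $1-\delta'$,
$$\max_\pi q_h^\pi(s,a)\le2SAH\,q_h^\mu(s,a)$$
for every action $a$ and every $(s,h)$ that some policy reaches with probability at least $\beta$.

**Lemma A.2 (Coverage).** *For $2\le n\le2K$ there is a procedure $\mathrm{Cover}(n)$ that plays retained policies for $O^\star(n)$ episodes. With probability at least $1-\delta/(2K^2)$, it ends with $N(x)\vee1\ge np(x)$ for all retained $x$.*

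*Proof.* Replace each removed action by a copy of a retained one, pad the layers to a common size, and treat $\bot$ as absorbing. The resulting numbers of states, actions and steps are each at most $M$. Apply the cited result with $\beta=1/n$ and $\delta'=\delta/(4K^2)$. Then play $\mu$ for $\lceil CM^3\iota n\rceil$ episodes.

If $p(x)\ge1/n$, the number of visits to $x$ in these episodes is binomial with mean at least $C\iota np(x)/2$. For large enough $C$, Chernoff's inequality and a union bound give the claim for all such $x$. If $p(x)<1/n$, the claim is trivial. ∎

For the function $\hat V$ returned by Algorithm 1, define
$$\rho(x)=\bar r(x)+P_x\hat V-\hat V(s),\qquad v(x)=\mathbb E\big[(r+\hat V(s')-\hat V(s))^2\mid x\big],$$
where the expectation is over a fresh transition.

**Lemma A.3 (Accuracy of the warm start).** *With probability at least $1-\delta/K$, Algorithm 1 has regret $O^\star(\zeta^{-6})$ and retains all optimal actions. On the same event, for all retained $x$ with $p(x)>0$ and all retained $\pi$,*
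$$\Delta(x)+|\rho(x)|+|v(x)-\sigma^2(x)|+|\hat v(x)-v(x)|\le\frac{O^\star(\zeta^6)}{\sqrt{p(x)}},\tag{5}$$
$$\|\hat q^\pi-q^\pi\|_1=O^\star(\zeta^6).\tag{6}$$

*Proof.* The warm start takes $O^\star(K^{6/7})\le K$ episodes.

*Concentration.* Draw the outcomes of each pair in advance as an i.i.d. sequence. Consider the at most $3M$ functions $r^i\mathbf 1\{s'=y\}$, with $i\in\{0,1,2\}$ and $y$ a possible next state. By Hoeffding's inequality, with probability at least $1-\delta/(2K)$, all their empirical means are within $2\sqrt{\iota/N}$ of their expectations, for all pairs and all sample sizes $N\le K$. On this event,
$$|\hat r(x)-\bar r(x)|+\|\hat P_x-P_x\|_1\le e(x),\qquad|\hat v(x)-v(x)|\le2e(x).\tag{7}$$
The second bound holds even though $\hat V$ depends on the data, because the squared residual is a linear combination of these functions with coefficients at most 2 in absolute value. Both bounds are trivial when $N(x)=0$. Assume also that every call to Cover succeeds.

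*One stage.* Let $n=2^j$, and let $p$ refer to the action sets at the start of stage $j$. Induction over stages and layers gives $Q^-\le Q^*\le Q^+$, so no optimal action is removed. Moreover,
$$Q^+(x)-Q^-(x)\le4e(x)+P_x(V^+-V^-).$$

Start from $x$ and then act greedily with respect to $Q^+$. Let $t(x')\le1$ be the probability of visiting $x'$. Unrolling the recursion bounds $Q^+(x)-Q^-(x)$ by $4\sum_{x'}t(x')e(x')$. Concatenating policies shows that $p(x')\ge p(x)t(x')$. Lemma A.2 therefore gives $t(x')e(x')\le6M\sqrt{\iota/(np(x))}$, and hence
$$Q^+(x)-Q^-(x)\le O^\star(1)/\sqrt{np(x)}.\tag{8}$$

The same bound holds for $V^+(s)-V^-(s)$. A surviving pair satisfies
$$\Delta(x)\le(V^+-V^-)(s)+(Q^+-Q^-)(x),$$
so its gap obeys (8) as well. Elimination can only decrease $p$, so these bounds remain valid for the new action sets.

*Regret.* A policy retained after stage $j$ loses $\sum_xq^\pi(x)\Delta(x)=O^\star(2^{-j/2})$ per episode. Stage $j+1$ thus costs $O^\star(2^{j/2})$, and the first stage costs $O^\star(1)$. The total is $O^\star(K^{3/7})$.

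*Final accuracy.* At the last stage, $n^{-1/2}\le\zeta^6$. This gives the bound on $\Delta$ and, through (7), the bound on $\hat v-v$. It also gives $|\hat V(s)-V^*(s)|\le O^\star(\zeta^6)/\sqrt{p(s)}$. Since $p(s')\ge p(x)P_x(s')$, we get
$$P_x|\hat V-V^*|\le O^\star(\zeta^6)/\sqrt{p(x)}.$$
The variables $r+\hat V(s')-\hat V(s)$ and $r+V^*(s')-Q^*(x)$ therefore differ by $O^\star(\zeta^6)/\sqrt{p(x)}$ in $L^1$. Both are bounded by 2 in absolute value. Comparing their first two moments completes (5).

Finally, the $\ell_1$ distance between the true and estimated occupancies grows from one layer to the next by at most $\sum_xq^\pi(x)\|\hat P_x-P_x\|_1$, summed over that layer. Thus
$$\|\hat q^\pi-q^\pi\|_1\le H\sum_xp(x)e(x)=O^\star(\zeta^6).\qquad∎$$

The conclusions of Lemma A.3 depend only on the warm-start history. In Sections A.3–A.5 we condition on a history for which they hold. We write $\mathbb E_k$ for expectation given the history before episode $k$ of the main phase. Both choices of $\lambda$ in Theorem 5.1 satisfy $0\le\lambda\le O^\star(\zeta^7)$, because $\Gamma\ge1/4$.

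### A.3 The variance budget in the estimated model

**Lemma A.4.** *Retained pairs outside $\mathcal X$ have $p(x)\le2\zeta^4$. Let $w\in\mathcal W$, and let $q$ be the true occupancy of $\pi_w$. For $x\in\mathcal X$,*
$$\zeta^2\hat p(x)/M\le w(x)\le\hat p(x)\le2p(x),\qquad |q(x)v(x)-w(x)\hat v(x)|=O^\star(\zeta^6).\tag{9}$$
*Furthermore,*
$$\sum_{x\in\mathcal X}\hat v(x)\big(\hat p(x)-w(x)\big)\le\Gamma+O^\star(\zeta^6),\qquad F(w)\le\sqrt M+O^\star(\zeta^2).\tag{10}$$

*Proof.* By (6), $|\hat p-p|=O^\star(\zeta^6)\le\zeta^4/2$. This proves the first assertion and the bound $\hat p\le2p$ on $\mathcal X$. The bounds on $w$ follow from $\mathcal W\subseteq\hat{\mathcal Q}$ and $w^0(x)\ge\hat p(x)/M$. Also,
$$|qv-w\hat v|\le4|q-w|+2p|v-\hat v|=O^\star(\zeta^6).$$

By (5) and (6), replacing $(\hat v,\hat p,w)$ with $(\sigma^2,p,q)$ changes each of $\sum_{\mathcal X}\hat v(\hat p-w)$ and $\sum_{\mathcal X}\hat vw$ by $O^\star(\zeta^6)$. Extending the resulting sums to all retained pairs adds only nonnegative terms. Since $\sum_xp(x)\Delta(x)=O^\star(\zeta^6)$, Lemma A.1 bounds the two sums by $\Gamma+O^\star(\zeta^6)$ and $1/4+O^\star(\zeta^6)$. The Cauchy–Schwarz inequality then gives
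$$F(w)\le2\Big(M\sum_{\mathcal X}w(\hat v+\zeta^2)\Big)^{1/2}\le\sqrt M+O^\star(\zeta^2).\qquad∎$$

### A.4 Mean and variance of the estimated regret

Fix an optimal policy $\pi^*$ that takes an optimal action at every state. Define the comparator
$$w^*=(1-\zeta^2)\hat q^{\pi^*}+\zeta^2w^0\in\mathcal W,$$
and put
$$Y_k=\langle w^*-w_k,g_k\rangle,\qquad\chi_k=\sum_{x\in\mathcal X}\hat v(x)\frac{(w^*(x)-w_k(x))^2}{w_k(x)}.$$

**Lemma A.5.** *For every episode of the main phase, $|Y_k|=O^\star(\zeta^{-2})$ and*
$$V^*(s_1)-V^{\pi_{w_k}}(s_1)=\mathbb E_kY_k+O^\star(\zeta^8),\tag{11}$$
$$\mathbb E_kY_k^2\le\chi_k+O^\star(\zeta^2),\tag{12}$$
$$\tfrac\lambda2\chi_k\le\langle w^*-w_k,b_k\rangle+\tfrac\lambda2\big(\Gamma+O^\star(\zeta^6)\big).\tag{13}$$

*Proof.* Drop the index $k$, and let $q$ be the true occupancy of $\pi_w$. Put $u(x)=(w^*(x)-w(x))/w(x)$. By (9), $|u(x)|\le M\zeta^{-2}$. Since $Y=\sum_{\mathcal X}u(x)\xi(x)$ and $|\xi|\le2$, the bound on $|Y|$ follows.

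*Mean.* Telescoping gives $V^\pi(s_1)=\hat V(s_1)+\sum_xq^\pi(x)\rho(x)$. The left side of (11) is therefore $\sum_x(q^{\pi^*}-q)\rho$. On $\mathcal X$ we have $p\ge\zeta^4/2$, so $|\rho|=O^\star(\zeta^4)$ there. We make four changes to this sum.

1. Dropping the pairs outside $\mathcal X$ costs at most $\sum_{x\notin\mathcal X}p|\rho|=O^\star(\zeta^8)$.
2. Replacing $q^{\pi^*}-q$ by $\hat q^{\pi^*}-w$ costs $O^\star(\zeta^{10})$, by (6).
3. Replacing $\hat q^{\pi^*}$ by $w^*$ costs at most $\zeta^2\sum_{\mathcal X}\hat p|\rho|=O^\star(\zeta^8)$. The sum is now $\sum_{\mathcal X}uw\rho$.
4. Replacing $uw\rho$ by $uq\rho$ costs $O^\star(\zeta^{-2}\zeta^6\zeta^4)=O^\star(\zeta^8)$.

The result is $\sum_{\mathcal X}uq\rho=\mathbb E_kY$, which proves (11).

*Second moment.* The diagonal terms of $\mathbb E_kY^2$ sum to $\sum_{\mathcal X}u^2qv$. By (9), this equals $\chi+O^\star(\zeta^2)$. Distinct pairs in the same layer are never both visited. If $x'$ lies in a later layer than $x$, conditioning on the trajectory up to $x'$ gives
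$$|\mathbb E_k[\xi(x)\xi(x')]|\le2q(x')|\rho(x')|=O^\star(\zeta^6).$$
The off-diagonal terms thus contribute $O^\star(\zeta^2)$, which proves (12).

*Bonus.* Since $0\le w^*\le\hat p$, each coordinate satisfies
$$\frac{(w^*-w)^2}{w}\le\frac{w^*\hat p}{w}-2w^*+w=(w^*-w)\Big(\frac{\hat p}{w}-2\Big)+(\hat p-w).$$
Multiply by $\lambda\hat v/2$, sum over $\mathcal X$ and apply (10). ∎

### A.5 Competing with all policies without a logarithm

**Lemma A.6.** *The bound*
$$\sum_{k=1}^{K'}\langle w^*-w_k,g_k+b_k\rangle\le\sqrt{2MK}+O^\star(\zeta^{-6})$$
*holds with probability at least $1-\delta/K$. It also holds in expectation.*

*Proof.* Let $G_k=g_k+b_k$, and let $\Phi_k$ be the objective that $w_k$ maximizes. Define $w_{K'+1}$ by the same rule. First-order optimality gives, for $w\in\mathcal W$,
$$\Phi_k(w)\le\Phi_k(w_k)-B(w,w_k),\qquad B(w,w')=\sum_{\mathcal X}\frac{c\,(\sqrt w-\sqrt{w'})^2}{\sqrt{w'}}.$$
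Apply this at $w=w_{k+1}$ and sum over $k$. Since $F\ge0$, we obtain
$$\eta\sum_k\langle w^*-w_k,G_k\rangle\le F(w_1)+\sum_k\big[\eta\langle w_{k+1}-w_k,G_k\rangle-B(w_{k+1},w_k)\big].\tag{14}$$

By (9) and $c\ge\zeta$, we have $c\sqrt{w_k}\ge\zeta^4/\sqrt M$ and $|b_k|=O^\star(\zeta^5)$. Hence $\eta|G_k|\sqrt{w_k}/c=O^\star(\zeta^3)$. Writing $d=\sqrt{w_{k+1}}-\sqrt{w_k}$, one coordinate of the bracket in (14) equals
$$2\eta G_k\sqrt{w_k}\,d-\Big(\frac c{\sqrt{w_k}}-\eta G_k\Big)d^2\ \le\ \big(1+O^\star(\zeta^3)\big)\frac{\eta^2G_k^2w_k^{3/2}}{c},$$
where the inequality comes from maximizing over $d$.

Let $T_k=\sum_{\mathcal X}g_k^2w_k^{3/2}/c$. Using $G_k^2\le(1+\zeta)g_k^2+(1+\zeta^{-1})b_k^2$, we get
$$\sum_k\langle w^*-w_k,G_k\rangle\le\frac{F(w_1)}\eta+\big(1+O^\star(\zeta)\big)\eta\sum_kT_k+O^\star(1).$$
We have $0\le T_k\le O^\star(\zeta^{-4})$. By (9), (10) and $\hat v\le c^2$,
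$$\mathbb E_kT_k=\sum_{\mathcal X}\frac{q^{\pi_{w_k}}v}{c\sqrt{w_k}}\le\frac{F(w_k)}2+O^\star(\zeta^2)\le\frac{\sqrt M}2+O^\star(\zeta^2).$$
By the Azuma–Hoeffding inequality, $\sum_k(T_k-\mathbb E_kT_k)\le O^\star(K\zeta^3)$ with probability at least $1-\delta/K$. Both on this event and in expectation, the bound is therefore
$$\frac{\sqrt M}{\eta}+\frac{\eta K\sqrt M}2+O^\star(\zeta\sqrt K)=\sqrt{2MK}+O^\star(\zeta^{-6}).\qquad∎$$

### A.6 Proof of Theorem 5.1

Condition on a successful warm start, and let $X_k=\mathbb E_kY_k-Y_k$. By Lemma A.5, $\lambda|X_k|\le1$ and $\lambda|X_k|^3=O^\star(\zeta)$. For $|y|\le1$ we have $e^y\le1+y+y^2/2+|y|^3$. Together with (12), this gives
$$\mathbb E_ke^{\lambda X_k}\le\exp\Big(\frac{\lambda^2}2\big(\chi_k+O^\star(\zeta)\big)\Big).$$
Apply Markov's inequality to the corresponding exponential supermartingale. With probability at least $1-\delta(1-2/K)$,
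$$\sum_k\mathbb E_kY_k\le\sum_kY_k+\frac\lambda2\sum_k\chi_k+\frac{L+4/K}{\lambda}+O^\star(\lambda K\zeta).$$
By (11) and (13), the regret of the main phase is then at most
$$\sum_k\langle w^*-w_k,g_k+b_k\rangle+\frac{\lambda\Gamma K}2+\frac L\lambda+O^\star(\zeta^{-6}).$$

With the choice (2), the two middle terms sum to $\sqrt{2\Gamma KL}$. Lemma A.6 bounds the first term, and Lemma A.3 bounds the regret of the warm start. The three failure probabilities sum to $\delta$.

If $\lambda=0$, then $b_k=0$. Take expectations in (11) and use the expectation form of Lemma A.6. A failed warm start adds at most $K\cdot\delta/K\le1$. ∎

### A.7 A lower bound with a dimension-free error

Consider the following *coin problem*. In each of $K$ rounds, the learner chooses a coin $\ell$ and observes a sign $\epsilon\in\{-1,1\}$ whose bias is unknown. The payoff is $\mu_0+\omega_\ell\epsilon$, where $\mu_0$ and $\omega_\ell>0$ are known. The learner then recommends a distribution $z$ over the coins. Its error is the best mean payoff minus the mean payoff under $z$. Put
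$$\Omega=\sum_\ell\omega_\ell^2,\quad\nu_\ell=\frac{\omega_\ell^2}{\Omega},\quad\gamma_0=1-\sum_\ell\nu_\ell^2,\quad\gamma_1=1-\min_\ell\nu_\ell,\quad\Gamma_0=\frac{\Omega\gamma_0^2}{\gamma_1}.$$

**Lemma A.7.** *Suppose that $\max_\ell\nu_\ell\le1/2$, $L>9$ and $K\ge64\,\Omega L^5/\min_\ell\omega_\ell^2$. For every learner there are biases under which, with probability greater than $\delta$, its error exceeds*
$$\varepsilon_0=\sqrt{2\Gamma_0/K}\,(\sqrt L-3).$$

*Proof.* Note that $\gamma_0,\gamma_1\ge1/2$. Put $J=(\sqrt L-3)^2$, $\theta=1/L$ and $\alpha=\varepsilon_0/\gamma_0$.

*The alternatives.* Under $\mathbb P_0$, all coins are fair. For a coin $i$ and $t\in[\theta/2,4]$, let $\mathbb P_{i,t}$ give coin $\ell$ the mean sign
$$\frac{\alpha\,(\mathbf 1\{\ell=i\}-\nu_\ell)}{t\,\omega_\ell}.$$
Since $\alpha^2\le4\Omega L/K$, the assumption on $K$ bounds this by $1/(2L)$ in absolute value.

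Under $\mathbb P_{i,t}$, coin $i$ is best and the error equals $\varepsilon_0Z_i/t$, where
$$Z_i=\frac1{\gamma_0}\sum_{\ell\ne i}z_\ell(1-\nu_i+\nu_\ell)=\frac{1-\nu_i-z_i+\sum_\ell z_\ell\nu_\ell}{\gamma_0}.$$
The first expression shows that $0\le Z_i\le4$. The second shows that $\sum_i\nu_iZ_i=1$.

*Likelihood ratios.* Let $\ell_k$ and $\epsilon_k$ be the coin and the sign in round $k$. Define
$$f_{i,k}=\sqrt{\frac{\Omega}{\gamma_1K}}\ \frac{\mathbf 1\{\ell_k=i\}-\nu_{\ell_k}}{\omega_{\ell_k}},\qquad B_i=\sum_kf_{i,k}\epsilon_k,\qquad W_i=\sum_kf_{i,k}^2 .$$
Then $\mathbb E_0B_i^2=\mathbb E_0W_i$, and
$$\sum_i\nu_iW_i=\frac1{\gamma_1K}\sum_k(1-\nu_{\ell_k})\le1.$$
The likelihood ratio is $\prod_k(1+\sqrt{2J}f_{i,k}\epsilon_k/t)$. For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2/2-|y|^3$, so
$$\frac{d\mathbb P_{i,t}}{d\mathbb P_0}\ge\exp\Big(-\frac{\sqrt{2J}\,|B_i|}{t}-\frac{(1+\theta)JW_i}{t^2}\Big).\tag{15}$$

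*Averaging.* Suppose that $\mathbb P_{i,t}(Z_i>t)\le\delta$ for all $i$ and $t$. Draw $I\sim\nu$ independently of the experiment, and let $\mathbb E$ denote expectation over $I$ and $\mathbb P_0$. Put $Z=Z_I\mathbf 1\{Z_I\ge\theta\}$ and $m=\mathbb EZ^2$. Then $m\ge(\mathbb EZ)^2\ge(1-\theta)^2$.

Average the supposed inequality over $I$ and integrate it over $t\in[\theta/2,4]$. On the event $\{Z>0\}$, keep only $t\in[(1-\theta)Z,Z)$ and apply (15). This gives
$$4\delta\ge\theta\,\mathbb E[Ze^{-\Psi}]\ge\frac\theta4\,\mathbb E[Z^2e^{-\Psi}],\qquad\Psi=\frac{\sqrt{2J}\,|B_I|}{(1-\theta)Z}+\frac{(1+\theta)JW_I}{(1-\theta)^2Z^2},$$
where the integrands are zero on $\{Z=0\}$.

Let $y=\sqrt J/(1-\theta)^2$. Since $\mathbb E[Z|B_I|]\le\sqrt m$ and $\mathbb EW_I\le1$,
$$\mathbb E[Z^2\Psi]/m\le\sqrt2\,y+(1+\theta)y^2.$$
Jensen's inequality for the probability measure with density $Z^2/m$ now yields
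$$L\le\ln\frac{16L}{(1-\theta)^2}+\sqrt2\,y+(1+\theta)y^2.\tag{16}$$

*Contradiction.* Write $a=\sqrt L>3$. The inequality $a-3\le(a-\tfrac52)(1-2/a^2)$ is equivalent to $a^2-4a+10\ge0$, so it holds. Hence $y\le a-\tfrac52$, and in particular $\theta y^2\le1$. The logarithm in (16) is at most $3.1+a$. The right side of (16) is therefore at most
$$3.1+a+\tfrac32\big(a-\tfrac52\big)+\big(a-\tfrac52\big)^2+1=a^2-2.5a+6.6<L.$$
This contradicts (16). ∎

### A.8 Proof of Theorem 5.2

Here $\Gamma=D/4$ and $M\le2D$. Theorem 5.1 gives
$$\mathcal R(K,\delta)\le\sqrt{DK/2}\,(\sqrt L+\sqrt8)+O^\star(K^{3/7}).$$
Since $\sqrt8<3$, the remainder is absorbed once $K\ge C(M+L)^C$. The middle inequality of the theorem is (1).

For the lower bound, assign to each state of layer $h+1$ a distinct parent pair in layer $h$. This is possible because $S_{h+1}\le AS_h$. A parent pair pays zero and moves deterministically to its child. Each of the other $D+1$ pairs is a leaf, which pays a Bernoulli reward and terminates.

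An episode amounts to choosing a leaf and observing its coin. A mixture of policies induces a distribution over the leaves that does not depend on the biases. This is the coin problem with $\omega_\ell=1/2$ and $\nu_\ell=1/(D+1)$, for which $\Gamma_0=D/4$. Lemma A.7 gives the claim for $L>9$. For $L\le9$ the claim is trivial. ∎

### A.9 Proof of Theorem 5.3

Divide the rewards by $H$, so that $R_h=(H-h+1)/H$. Then $2H^2\Gamma\le C_+$ and $2H^2M\le2SAH^3\le24C_+$. Applying Theorem 5.1 and scaling back gives the upper bound, because $\sqrt{24}<5$.

For the lower bound, reserve two absorbing states: a good one that pays 1 per step and a bad one that pays 0. On layers $1,\dots,H-1$, build the tree of Section A.8 with $\min\{A^{h-1},S-2\}$ states in layer $h$. Every pair at a tree state pays $1/2$. Each leaf moves to the good or the bad state according to its coin.

A leaf in layer $h$ has total payoff $H/2\pm(H-h)/2$. We therefore have a coin problem with $\omega_\ell=(H-h)/2\ge1/2$. Each layer $h_0\le h\le H-1$ contains at least $(S-2)(A-1)$ leaves, so
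$$\Omega\ge\frac{(S-2)(A-1)(H-h_0)^3}{12}=\frac{C_-+H^2}{2}.$$
Since $\omega_\ell\le H/2$ and $C_->0$, we have $\max_\ell\nu_\ell\le1/2$. Moreover,
$$\Gamma_0\ge\Omega\big(1-\max_\ell\nu_\ell\big)^2\ge\Omega-2\max_\ell\omega_\ell^2\ge C_-/2.$$
Lemma A.7 and (1) complete the chain of inequalities, the lower bound again being trivial for $L\le9$.

Under the stated limits, both $C_-$ and $C_+$ equal $(1+o(1))H^3S(A-1)/6$, and $L\to\infty$. This gives the last assertion. ∎
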